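# Interior Lotteries in Obnoxious Facility Location Games for Multi-Location Agents with Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study obnoxious facility location games on $[0,1]$ in the model of Wang, Fang and Liu, where agents have several private locations and normalized satisfactions. Every agent weakly prefers a lottery on the endpoints to the interior location with the same mean. We ask how much a strategy-proof mechanism can nevertheless gain by using the interior.

We give the exact answer for maximizing the minimum expected sum-variant satisfaction, when the benchmark is the best lottery and the numbers of agents and locations are unrestricted. The best approximation ratio is $2$ for strategy-proof mechanisms that use only the endpoints, $4\ln2-1\approx1.773$ for group strategy-proof mechanisms, and $8\ln2-4\approx1.545$ for strategy-proof mechanisms. For the max-variant satisfaction, and hence for single-location agents, we achieve $\frac43$. For maximizing the social satisfaction, we improve the randomized strategy-proof upper bound from $\frac43$ to $1.325$ in both variants, and the lower bound from $1.0625$ to $1.284$ in the sum-variant with unrestricted numbers of locations.

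**Keywords:** Obnoxious facility · Mechanism design · Satisfaction · Strategy-proof · Approximation ratio.

## 1 Introduction

A planner must place an undesirable facility, such as a landfill, along a road. Each agent owns several sites and wants the facility to be far from them. The sites are private, so the planner needs a mechanism under which agents report truthfully. Wang, Fang and Liu [13] evaluate such mechanisms by *satisfaction*: an agent's distance to the facility, rescaled so that her worst facility location has value $0$ and her best has value $1$.

All their obnoxious mechanisms build at $0$ or $1$, and there is a good reason to do so. Satisfaction is convex in the facility location. Building at $y$ is therefore weakly worse, for every agent, than building at $1$ with probability $y$ and at $0$ otherwise. A planner who knows the sites and evaluates expected satisfactions never needs the interior.

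We ask whether a planner who must elicit the sites needs it, and how much it is worth. An endpoint lottery can learn which endpoint an agent prefers, but not how strongly. The interior supplies a price. We let an agent veto an endpoint, provided that she accepts some risk of an interior location in its place. Agents who are nearly indifferent between the endpoints decline the offer.

### 1.1 Related Work

Approximate mechanism design without money, including the extension to multi-location agents, goes back to Procaccia and Tennenholtz [12].

**Obnoxious Facility Location Games.** Cheng et al. [3] designed majority mechanisms for the sum of distances. Ibara and Nagamochi [9] and Feigenbaum and Sethuraman [6] characterized deterministic strategy-proof mechanisms. The latter also treated multi-location agents and, for single-location agents, the expected minimum distance.

**Facility Location Games with Satisfaction.** Mei et al. [10] introduced satisfaction and obtained a randomized ratio of $\frac43$ for the social satisfaction in obnoxious games. Wang et al. [13] extended this ratio to multi-location agents, with lower bounds of $1.0625$ (sum-variant) and $1.0448$ (max-variant). They defined the minimum satisfaction of a lottery as the minimum of the expected satisfactions, but analyzed no randomized mechanism for it. Barak and Talgam-Cohen [1] studied this ex-ante form of the egalitarian objective for a desirable facility with distance costs.

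**Eliciting Intensities without Money.** Strategy-proof mixtures of votes between two fixed lotteries are due to Barberà et al. [2], and our mechanisms are of this kind. They also showed that smooth strategy-proof rules are additive across agents. Lemma 4 is a statement of that type without smoothness, in a setting close to the two-agent compromise problem of Postl [11]. Lotteries are used to elicit cardinal information in [5,7]. Deliberate waste replaces transfers in [4,8].

### 1.2 Our Results

Section 3 treats the minimum satisfaction and Section 4 the social satisfaction. Tables 1 and 2 list the upper bounds (UB) and lower bounds (LB) for randomized mechanisms, measured against the best lottery.

The upper bounds hold for all numbers of agents and locations. Theorems 3, 4 and 7 use agents with arbitrarily many locations, and Theorem 3 reaches its constant as the number of agents grows.

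**Table 1.** Maximizing the minimum satisfaction.

| Individual objective | Strategy-proof, endpoints only | Group strategy-proof | Strategy-proof |
|---|---|---|---|
| Sum-variant | UB = LB = $2$ (Prop. 1) | UB = LB = $4\ln2-1$ (Thms. 2, 4) | UB = LB = $8\ln2-4$ (Thms. 1, 3) |
| Max-variant | UB = LB = $2$ (Prop. 1) | UB: $4\ln2-1$ (Thm. 2) | UB: $\frac43$ (Thm. 5) |

**Table 2.** Maximizing the social satisfaction with strategy-proof mechanisms.

| Individual objective | Bounds in [13] | This paper |
|---|---|---|
| Sum-variant | UB: $\frac43$, LB: $1.0625$ | UB: $1.325$ (Thm. 6), LB: $1.284$ (Thm. 7) |
| Max-variant | UB: $\frac43$, LB: $1.0448$ | UB: $1.325$ (Thm. 6) |

The obnoxious mechanisms in [13] are all group strategy-proof, and their ratios depend neither on the variant nor on the number of locations. Table 1 shows that, for the minimum satisfaction, the optimal ratio depends on the incentive requirement, on the variant, and on the number of locations.

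## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has private locations $x_{i1}\le\dots\le x_{i\omega_i}$ in $[0,1]$, where $\omega_i$ is public. The profile of all locations is $\mathbf x$.

**Individual Objectives.** The distance from agent $i$ to $y$ is $d_i(y)=\sum_j|y-x_{ij}|$ in the *sum-variant* and $d_i(y)=\max_j|y-x_{ij}|$ in the *max-variant*. Her satisfaction is
$$u_i(y)=\frac{d_i(y)-\min d_i}{\max d_i-\min d_i},$$
with extrema over $[0,1]$. If $d_i$ is constant, we set $u_i\equiv1$.

Thus $u_i:[0,1]\to[0,1]$ is continuous and convex, $\max\{u_i(0),u_i(1)\}=1$, and $u_i$ has a zero unless $u_i\equiv1$. In the max-variant,
$$u_i(y)=\frac{|y-c_i|}{\max\{c_i,1-c_i\}},\qquad c_i=\frac{x_{i1}+x_{i\omega_i}}2$$
[13, Proposition 1]. The variants coincide for single-location agents. For a lottery $\pi$, write $u_i(\pi)=\mathbb E_{y\sim\pi}[u_i(y)]$.

**Social Objectives.** The social satisfaction of $\pi$ is $\sum_iu_i(\pi)$, and its minimum satisfaction is $\min_iu_i(\pi)$. Let $OPT$ be the best value of the objective over all lotteries. For the social satisfaction it is attained at an endpoint. For the minimum satisfaction it can exceed the value of the best single location, which is the benchmark of [13]. Section 3.3 gives bounds for that benchmark too.

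A mechanism $f$ maps each profile to a lottery. It is *strategy-proof* if no agent can raise her expected satisfaction by misreporting. It is *group strategy-proof* if no coalition can misreport so that all its members strictly gain in expectation. Its approximation ratio is the supremum of $OPT$ divided by the value of $f(\mathbf x)$, over all $n$, all $\omega_i$ and all $\mathbf x$. An *endpoint mechanism* outputs only lotteries on $\{0,1\}$.

**Proposition 1.** *In both variants, every strategy-proof endpoint mechanism has ratio at least $2$ for the minimum satisfaction and at least $\frac43$ for the social satisfaction. A fair coin on $\{0,1\}$ attains the first bound.*

Proofs omitted from the main text are in the appendix.

## 3 Maximizing the Minimum Satisfaction

Throughout, let
$$\kappa=\int_0^1\frac{2a}{2-a}\,da=4\ln2-2.$$
A bar denotes reflection in $\frac12$, of a lottery or of a function.

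For $a\in[0,1]$, let $\Lambda_a$ be the lottery that builds at $1$ with probability $a^2$ and at $\frac a{1+a}$ otherwise. This is the price of vetoing the endpoint $0$.

**Lemma 1.** *Let $u$ be a satisfaction function.*

1. *If $u(0)\ge a$, then $u(\Lambda_a)\le u(0)$.*
2. *If $u(\Lambda_a)>u(0)$ and $a<a'\le1$, then $u(\Lambda_{a'})>u(0)$.*

*Proof.* Both claims are trivial if $a=0$ or $u\equiv1$. Otherwise let $z$ be a zero of $u$ and let $t=\frac a{1+a}$.

(1) If $t\le z$, convexity on $[0,z]$ gives $u(t)\le(1-t)u(0)=\frac{u(0)}{1+a}$. If $t>z$, convexity on $[z,1]$ gives $u(t)\le t\le\frac{u(0)}{1+a}$. Hence $u(\Lambda_a)\le a^2+(1-a)u(0)\le u(0)$.

(2) The function $\psi(a)=(1+a)u(\frac a{1+a})$ is convex on $[0,\infty)$, being the perspective of $u$ along a line. So $\sigma(a)=(\psi(a)-u(0))/a$ is nondecreasing. It tends to $u(1)$ as $a\to\infty$, so $\sigma\le u(1)$. Therefore
$$\frac{u(\Lambda_a)-u(0)}a=u(1)-u(0)-(1-a)\big(u(1)-\sigma(a)\big)$$
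is nondecreasing on $(0,1]$. ∎

The *veto round at $0$* draws $a\in[0,1]$ with density $2/(2-a)^2$. It runs $\Lambda_a$ if some agent, according to her report, strictly prefers $\Lambda_a$ to $0$. Otherwise it builds at $0$. The *veto round at $1$* is its mirror image.

For fixed $a$, an agent either cannot affect the choice between the two outcomes or obtains the one she prefers. Hence veto rounds are strategy-proof, and so are fixed mixtures of veto rounds and constant outputs.

Given a profile, put
$$h=\min_iu_i(0),\qquad g=\min_iu_i(1),\qquad K(t)=\int_0^t\frac{a^2}{(2-a)^2}\,da .$$
We have $K(1)=1-\kappa<\frac14$. Substituting $a=tb$ gives $K(t)\le t^3K(1)\le t^2/4$ for $t\in[0,1]$.

**Lemma 2.** *For the minimum satisfaction,*
$$OPT\le\max_{m\in[0,1]}\min\{h+(1-h)m,\ 1-(1-g)m\}\le\frac1{2-h}+g\Big(1-\frac1{2-h}\Big).\tag{1}$$
*If $\pi_0$ is the outcome of the veto round at $0$, then every agent $i$ has*
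$$\tfrac12u_i(\pi_0)\ge\Big(\frac1{2-h}-\frac12\Big)u_i(0)+\big(1-\kappa-K(h)\big)u_i(1).\tag{2}$$

*Proof.* A lottery with mean $m$ gives agent $i$ at most $(1-m)u_i(0)+mu_i(1)$. Applying this to the agents attaining $h$ and $g$ proves the first inequality in (1). The average of the two terms with weights $\frac1{2-h}$ and $\frac{1-h}{2-h}$ is $\frac{1+(1-h)gm}{2-h}$, which proves the second.

If $a\le h$, nobody vetoes by Lemma 1, and agent $i$ gets $u_i(0)$. If $a>h$, she gets at least $u_i(\Lambda_a)\ge a^2u_i(1)$, since $0$ is chosen only when she weakly prefers it. Integrating over $a$ gives (2). ∎

### 3.1 Sum-Variant Satisfaction

We present two mechanisms and then prove that each is optimal in its class.

**Mechanism 1.** Let $\rho=\frac1{2\kappa}$. Run each of the two veto rounds with probability $\frac\rho2$. Build at each endpoint with probability $\frac{1-\rho}2$.

**Theorem 1.** *In both variants, Mechanism 1 is strategy-proof with ratio at most $8\ln2-4$ for the minimum satisfaction.*

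*Proof.* Strategy-proofness was shown above. By (2), its mirror image and $\rho\kappa=\frac12$,
$$\frac{u_i(f(\mathbf x))}\rho\ge\Big(\frac1{2-h}-K(g)\Big)u_i(0)+\Big(\frac1{2-g}-K(h)\Big)u_i(1).$$
Both coefficients are positive. By symmetry assume $u_i(0)=1$. We use $u_i(1)\ge g$, $K(t)\le t^2/4$ and $\frac1{2-t}\ge\frac{2+t}4$. The right side is then at least
$$\frac1{2-h}-\frac{g^2}4+g\Big(\frac{2+g}4-\frac h4\Big)=\frac1{2-h}+g\Big(1-\frac{2+h}4\Big),$$
which is at least $OPT$ by (1). ∎

With vetoes at both ends, two opposed agents may gain by withdrawing their vetoes together. Allowing vetoes at only one end prevents this.

**Mechanism 2.** Let $\rho=\frac1{1+\kappa}$. Run the veto round at $0$ with probability $\frac\rho2$, build at $0$ with probability $\frac\rho2$, and build at $1$ with probability $1-\rho$.

**Theorem 2.** *In both variants, Mechanism 2 is group strategy-proof with ratio at most $4\ln2-1$ for the minimum satisfaction.*

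*Proof.* By Lemma 1, the values of $a$ vetoed by a report form an upper interval of $[0,1]$. Let $J$ and $J'$ be the sets of vetoed values before and after a coalition deviates. They are nested.

If $J\subseteq J'$, every agent weakly prefers $0$ to $\Lambda_a$ for $a\in J'\setminus J$, so nobody gains. If $J'\subsetneq J$, take an agent whose own truthful veto set is $J$. She must belong to the coalition, and she does not gain. This proves group strategy-proofness.

By (2) and $1-\rho\kappa=\rho$,
$$\frac{u_i(f(\mathbf x))}\rho\ge\frac{u_i(0)}{2-h}+\big(1-K(h)\big)u_i(1).$$
If $u_i(0)=1$, this is at least $\frac1{2-h}+\frac34g\ge OPT$. If $u_i(1)=1$, it is at least $\frac h2+1-\frac h4\ge1\ge OPT$. ∎

We now turn to lower bounds. For an integer $k\ge2$, consider the spike and the ramp
$$e(y)=\max\{0,1-ky\},\qquad \ell(y)=\max\Big\{0,\frac{ky-1}{k-1}\Big\}.$$
A *type* is one of the formal combinations
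$$E_a=ae+\bar e,\qquad L_a=ae+\ell,\qquad R_a=a\bar\ell+\bar e\qquad(0\le a\le1),$$
or the mirror image of one. The three displayed types have value $a$ at $0$ and value $1$ at $1$, but they value the interior differently. Note that $E_0=R_0=\bar e$, $\bar E_1=E_1$ and $\bar L_1=R_1$.

The next lemma lets $k$ tend to infinity.

**Lemma 3.** *Fix $n$, and let $f$ be a strategy-proof sum-variant mechanism for $n$ agents with any numbers of locations. For every profile $\mathbf t$ of types there is a linear functional $v\mapsto v[\mathbf t]$ on the formal combinations of $e,\bar e,\ell,\bar\ell$ such that:*

1. *Every type $v$ has $v[\mathbf t]\in[0,1]$, and $\ell[\mathbf t]+\bar\ell[\mathbf t]=1$.*
2. *The rule in which an agent of type $v$ receives $v[\mathbf t]$ at the reports $\mathbf t$ is strategy-proof. It is group strategy-proof if $f$ is.*
3. *If $f$ has ratio at most $1/\rho$ for either objective, then the rule obtains at least $\rho$ times the objective value of every endpoint lottery.*

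*Proof.* Fix $k$ and round each parameter $a$ down to a multiple of $1/k$. This leaves finitely many functions. Each is convex and piecewise linear, with rational slopes, minimum $0$ and maximum $1$.

If such a function has slopes $s_0<\dots<s_r$ and breakpoints $z_1,\dots,z_r$, then up to a constant it equals
$$\frac{s_0+s_r}2\,y+\sum_j\frac{s_j-s_{j-1}}2\,|y-z_j|.$$
Up to constants, $y=|y-0|$ and $-y=|y-1|$. So the function is a constant plus a nonnegative rational combination of distances. Normalize each combination to total weight one, and take a common denominator $\omega$. Every rounded type is then the satisfaction function of an agent with $\omega$ locations. Fix one such realization for each.

Run $f$ on the realization of $\mathbf t$, and record the expectations of $e,\bar e,\ell,\bar\ell$. Define $e[\mathbf t],\bar e[\mathbf t],\ell[\mathbf t],\bar\ell[\mathbf t]$ as their limits along one free ultrafilter on $k$, the same for all $\mathbf t$.

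Rounding changes a type by at most $1/k$, and $|\ell(y)-y|\le1/k$. This gives claims 1 and 3. A deviation that is strictly profitable in the limit for all members of a coalition is strictly profitable for them at some finite $k$. This gives claim 2. ∎

We will use the standard envelope formula. Suppose one agent's type ranges over $t_a=t_0+av$ while the other reports are fixed and omitted from the notation. Her truthful value $t_a[t_a]=\max_b t_a[t_b]$ is convex and Lipschitz in $a$, with subgradient $v[t_a]$. So $v[t_a]$ is nondecreasing, and
$$t_a[t_a]=t_0[t_0]+\int_0^av[t_s]\,ds.\tag{3}$$

A *configuration* selects a first and a second agent, and fixes a report $L_1$ or $R_1$ for every other agent. These other agents are fully satisfied at both endpoints. Within a configuration, $v[t,t']$ denotes the value of $v$ when the two selected agents report $t$ and $t'$. In the lower bounds, $g,h\in[0,1]$ are free parameters. Define
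$$P(g,h)=e[\bar E_g,E_h],\qquad Q(g,h)=\bar e[\bar E_g,E_h],\qquad W=P+Q,$$
$$U(t)=t[t,\bar e],\qquad V(t)=t[e,t].$$
Since $e+\bar e$ is a type, $W\le1$.

**Lemma 4.** *In every configuration, if $gh<1$, then*
$$P(g,h)=P(g,0)+P(0,h)-P(0,0),$$
*and the same holds for $Q$. Moreover,*
$$U(E_1)+V(E_1)\le1+W(0,0).\tag{4}$$

*Proof.* Let $p(g,h)=P(g,h)-P(g,0)-P(0,h)+P(0,0)$, and define $q$ from $Q$ in the same way. For the first agent, (3) reads
$$P(g,h)+gQ(g,h)=P(0,h)+\int_0^gQ(s,h)\,ds.$$
Subtract the case $h=0$, and then subtract $g(Q(0,h)-Q(0,0))$ from both sides. Doing the same for the second agent, we obtain
$$p+gq=\int_0^gq(s,h)\,ds,\qquad hp+q=\int_0^hp(g,s)\,ds.$$
Fix $g_0h_0<1$ and let $C=1/(1-g_0h_0)$. Solving these equations on $[0,g_0]\times[0,h_0]$ gives
$$|p|,|q|\le C\Big(\int_0^g|q(s,h)|\,ds+\int_0^h|p(g,s)|\,ds\Big).$$
Starting from $|p|,|q|\le2$, induction yields $|p|,|q|\le2(2C(g+h))^j/j!$ for every $j$. Hence $p=q=0$.

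For $g<1$ it follows that $W(g,0)+W(0,1)-W(0,0)=W(g,1)\le1$. Strategy-proofness gives
$$W(g,0)\ge P(g,0)+gQ(g,0)\ge P(1,0)+gQ(1,0).$$
Letting $g\to1$ proves (4), because $U(E_1)=W(1,0)$ and $V(E_1)=W(0,1)$. ∎

The constant $\kappa$ arises from the requirement that $L_a$ must not gain by imitating $R_a$.

**Lemma 5.** *If $f$ has ratio at most $1/\rho$ for the minimum satisfaction, then in every configuration*
$$Q(0,0)\le V(L_1)+V(R_1)-1-\rho\kappa,\qquad P(0,0)\le U(L_1)+U(R_1)-1-\rho\kappa.$$

*Proof.* Let the selected agents report $e$ and $t\in\{E_a,L_a,R_a\}$. Building at $0$ with probability $\frac1{2-a}$, and at $1$ otherwise, gives everyone at least $\frac1{2-a}$. So
$$e[e,t]\ge\frac\rho{2-a}.\tag{5}$$
Strategy-proofness, (3) and (5) give
$$a\,e[e,R_a]+\ell[e,R_a]\le V(L_a)\le V(L_1)-\rho\int_a^1\frac{ds}{2-s}.$$
Applying (5) again, together with $\ell[e,R_a]+\bar\ell[e,R_a]=1$, we get
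$$\bar\ell[e,R_a]\ge1-V(L_1)+\rho\Big(\frac a{2-a}+\int_a^1\frac{ds}{2-s}\Big).$$
Integrate over $a\in[0,1]$. By (3), the left side becomes $V(R_1)-V(R_0)=V(R_1)-Q(0,0)$. The right side becomes $1-V(L_1)+\rho\kappa$. This is the first inequality, and the second is its mirror image. ∎

**Theorem 3.** *In the sum-variant, every strategy-proof mechanism for $n\ge2$ agents with unrestricted numbers of locations has ratio at least $\frac{n-1}{n+1}(8\ln2-4)$ for the minimum satisfaction. Hence Mechanism 1 is optimal when $n$ is also unrestricted.*

*Proof.* Let the ratio be $1/\rho$. Put $\eta_V=V(L_1)+V(R_1)-1-V(E_1)$, and define $\eta_U$ likewise. Adding the inequalities of Lemma 5 and applying (4) gives
$$2\rho\kappa\le1+\eta_U+\eta_V$$
in every configuration. We show that the last two terms are small on average.

Order the agents uniformly at random, and independently draw $j$ uniformly from $\{0,\dots,n-2\}$. Select the first two agents. Let the next $j$ report $L_1$ and the rest report $R_1$.

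Write $v\langle m\rangle$ for the average of $v[\mathbf t]$ over all profiles with one report $e$, $m$ reports $L_1$ and $n-1-m$ reports $R_1$. Conditional on $j$,
$$\mathbb E\,V(L_1)=L_1\langle j+1\rangle,\qquad \mathbb E\,V(R_1)=R_1\langle j\rangle.$$
Since an agent of type $E_1$ could report $R_1$, we also have
$$\mathbb E\,V(E_1)\ge E_1\langle j\rangle=L_1\langle j\rangle+R_1\langle j\rangle-1.$$
Thus $\mathbb E[\eta_V\mid j]\le L_1\langle j+1\rangle-L_1\langle j\rangle$. These differences telescope, so $\mathbb E\,\eta_V\le\frac1{n-1}$. The mirror argument bounds $\mathbb E\,\eta_U$ in the same way. Therefore $2\rho\kappa\le\frac{n+1}{n-1}$. ∎

**Theorem 4.** *In the sum-variant, every group strategy-proof mechanism for $n\ge2$ agents with unrestricted numbers of locations has ratio at least $4\ln2-1$ for the minimum satisfaction. Hence Mechanism 2 is optimal for every $n\ge2$.*

*Proof.* Let the ratio be $1/\rho$, and fix a configuration. The functions $Q(\cdot,0)$ and $P(0,\cdot)$ are nondecreasing. We claim that one of them is constant on $[0,1)$.

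Otherwise, for some $\epsilon>0$, neither is constant on $[0,1-\epsilon]$. Choose subintervals $[g,g']$ and $[h,h']$ of $[0,1-\epsilon]$, of length at most $\epsilon/2$, with
$$\xi=Q(g',0)-Q(g,0)>0,\qquad \zeta=P(0,h')-P(0,h)>0.$$
By symmetry assume $\xi\ge\zeta$. Whenever $(g'-g)\xi\ge\epsilon\zeta$, we have $\xi\ge2\zeta$. We may then replace $[g,g']$ by the half with the larger increment, and still have $\xi\ge\zeta$. After finitely many steps, $(g'-g)\xi<\epsilon\zeta$.

Strategy-proofness for the types $\bar E_{g'}$ and $E_{h'}$ gives
$$P(g',0)-P(g,0)\ge-g'\xi,\qquad Q(0,h')-Q(0,h)\ge-h'\zeta.$$
Suppose that agents of types $\bar E_g,E_h$ jointly report $\bar E_{g'},E_{h'}$. By Lemma 4, $P$ changes by at least $\zeta-g'\xi$, and $Q$ by at least $\xi-h'\zeta$. The two agents therefore gain at least
$$(1-gh')\zeta-(g'-g)\xi\qquad\text{and}\qquad(1-g'h)\xi-(h'-h)\zeta.$$
Both gains are positive, because $1-gh'\ge\epsilon$ and $1-g'h\ge\epsilon$. This contradiction proves the claim.

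By symmetry let $Q(\cdot,0)$ be constant on $[0,1)$. The mirror image of (5) gives $Q(0,0)=Q(g,0)\ge\frac\rho{2-g}$ for all $g<1$, so $Q(0,0)\ge\rho$. Lemma 5 gives $Q(0,0)\le1-\rho\kappa$. Hence $1/\rho\ge1+\kappa$. ∎

### 3.2 Max-Variant Satisfaction

In the max-variant, an agent's values at the endpoints determine her whole satisfaction function. The conflict between $L_a$ and $R_a$ disappears, and a single veto lottery at each end already beats the bound of Theorem 3.

**Mechanism 3.** Build at each endpoint with probability $\frac18$. Run each of the following rounds with probability $\frac38$.

- If some $c_i<\frac13$, toss a fair coin between $\frac13$ and $1$. Otherwise build at $0$.
- If some $c_i>\frac23$, toss a fair coin between $\frac23$ and $0$. Otherwise build at $1$.

**Theorem 5.** *In the max-variant, and in particular for single-location agents, Mechanism 3 is strategy-proof with ratio at most $\frac43$ for the minimum satisfaction.*

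### 3.3 Discussions

Suppose the benchmark is the best single location instead of the best lottery. All upper bounds remain valid, and so does the proof of Proposition 1. In the other lower bounds, comparison with the location $0$ replaces (5) by $e[e,t]\ge\rho a$. This replaces $\kappa$ by $\int_0^12a^2\,da=\frac23$, and the proofs are otherwise unchanged.

For this benchmark, the optimal sum-variant ratio thus lies in $[\frac43,\,8\ln2-4]$ under strategy-proofness and in $[\frac53,\,4\ln2-1]$ under group strategy-proofness. We do not determine these two values, but the three classes of mechanisms remain strictly separated.

Randomization is necessary under either benchmark. By [6, Theorem 4], a deterministic strategy-proof mechanism for a fixed number of single-location agents has at most two possible outputs. Placing an agent on each output gives minimum satisfaction $0$, while the optimum is positive. So the unboundedness conjectured in [13] follows from [6].

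## 4 Maximizing the Social Satisfaction

By Proposition 1, the ratio $\frac43$ of [10,13] is optimal among endpoint mechanisms. The lotteries $\Lambda_a$ improve on it.

**Mechanism 4.** Let $\tau=0.85$. Choose an agent uniformly at random. With probability $0.9$, build at her preferred endpoint, with ties going to $0$. With probability $0.05$, use her preferred option among $0$ and $\Lambda_\tau$. With probability $0.05$, use her preferred option among $1$ and $\bar\Lambda_\tau$. In the last two cases, ties go to the endpoint.

**Theorem 6.** *In both variants, Mechanism 4 is strategy-proof with ratio at most $1.325$ for the social satisfaction.*

In the sum-variant, little further improvement is possible.

**Theorem 7.** *Let $\theta\approx0.5571$ solve $1+\theta=\exp(1-\theta)$. In the sum-variant with unrestricted numbers of locations, every strategy-proof mechanism has ratio at least $\frac2{1+\theta}>1.284$ for the social satisfaction, already with two agents.*

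*Proof.* Apply Lemma 3 with $n=2$ and ratio $1/\rho$. At the profile $(e,E_a)$, the location $0$ has social satisfaction $1+a$. Hence $P(0,a)+V(E_a)\ge\rho(1+a)$. Likewise, $Q(a,0)+U(\bar E_a)\ge\rho(1+a)$.

Let $Z(a)=V(E_a)+U(\bar E_a)$. By (3), $Z$ is absolutely continuous and $Z'+Z\ge2\rho(1+a)$ almost everywhere. So $\exp(a)\,(Z(a)-2\rho a)$ is nondecreasing.

Put $z=W(0,0)$. By (4), $Z(1)\le1+z$. Since each agent could report the parameter $0$, we have $Z(\theta)\ge(1+\theta)z$. Therefore
$$1+z-2\rho\ \ge\ \frac{Z(\theta)-2\rho\theta}{1+\theta}\ \ge\ z-\frac{2\rho\theta}{1+\theta}.$$
This rearranges to $1/\rho\ge\frac2{1+\theta}$. ∎

## 5 Conclusions and Future Work

Interior locations never raise expected satisfactions under complete information, but they allow a mechanism to learn how strongly agents prefer an endpoint. For the minimum sum-variant satisfaction, measured against the best lottery, we determined their worst-case value under both strategy-proofness and group strategy-proofness.

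The optimal ratio for a fixed number of locations per agent remains open, as does the optimal max-variant ratio. For the sum-variant social satisfaction, the gap between $1.284$ and $1.325$ remains.

## A Appendix

**Proof of Proposition 1.** Fix the other reports. Two reports of an agent that strictly prefer the same endpoint must give it the same probability, since otherwise one would imitate the other. Hence the single-location profiles $(\frac12-\epsilon,1)$ and $(0,\frac12+\epsilon)$ receive the same lottery.

By symmetry assume that it selects $0$ with probability at most $\frac12$. In the first profile, the minimum satisfaction is then at most $\frac12$, and the social satisfaction is at most $\frac32$. Building at $0$ gives values tending to $1$ and $2$, respectively, as $\epsilon\to0$.

Finally, a fair coin gives every agent at least $\frac12$, and $OPT\le1$ for the minimum satisfaction. ∎

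**Proof of Theorem 5.** The coin between $\frac13$ and $1$ has expected distance $\max\{\frac23-c,\frac13\}$ from $c\in[0,1]$. So agent $i$ strictly prefers it to $0$ exactly when $c_i<\frac13$, or equivalently $u_i(0)<\frac12$. The other round is symmetric. Each round thus lets any agent veto one fixed outcome in favor of another, and is strategy-proof.

Let $g,h$ be as in Lemma 2. By symmetry consider an agent with midpoint $c\ge\frac12$. She has $u(0)=1$ and $u(1)=\gamma\ge g$, where $1/c=1+\gamma$. Her satisfaction is
$$S=\frac{1+\gamma}8+\frac38(v_0+v_1),$$
where $v_0,v_1$ are her values in the two rounds.

We have $v_0=1$ if $h\ge\frac12$, and $v_0=\frac{1+\gamma}3$ otherwise. In the second round she gets at least her value for the coin, so $v_1\ge(c-\frac13)/c=\frac{2-\gamma}3$. Also, $v_1=\gamma$ if $g\ge\frac12$.

If $h\ge\frac12$, then $S\ge\frac34\ge\frac34\,OPT$. If $h<\frac12$, then (1) gives
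$$OPT\le\max_m\min\Big\{\frac{1+m}2,\ 1-(1-g)m\Big\}=\frac{2-g}{3-2g}.$$
There are two cases.

- If $g<\frac12$, then $S\ge\frac{4+g}8$, and $(4+g)(3-2g)-6(2-g)=g(1-2g)\ge0$.
- If $g\ge\frac12$, then $S\ge\frac{2+5g}8$, and $(2+5g)(3-2g)-6(2-g)=(2g-1)(6-5g)\ge0$.

In both cases $S\ge\frac34\,OPT$. ∎

**Proof of Theorem 6.** For each random choice, one agent obtains her preferred option from a fixed pair. So the mechanism is strategy-proof.

Put $b=0.05$ and $w=b(1-\tau^2)=0.013875$. No agent rejects her preferred endpoint. Call her *firm* if she rejects the other endpoint in favor of the lottery, and *mild* otherwise.

- When a firm agent is chosen, her preferred endpoint has probability $1-w$ and the other has probability $0$. By Lemma 1, she values the other endpoint below $\tau$.
- When a mild agent is chosen, these probabilities are $1-b$ and $b$. She values the other endpoint at least as much as the lottery, hence at least $\tau^2$.

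Let $X$ and $Y$ be the average satisfactions at $0$ and $1$. The two facts above are symmetric in the endpoints, so assume $X\ge Y$. Then $OPT=nX$.

Let $\beta$ be the fraction of agents whose preferred endpoint is $1$. Let $\mu$ be the fraction who prefer $0$ and are mild, and $\nu\le\beta$ the fraction who prefer $1$ and are firm. The probabilities of building at $0$ and at $1$ are
$$p=(1-w)(1-\beta)-b\tau^2\mu+b(\beta-\nu),\qquad q=(1-b)\beta+b\mu+b\tau^2\nu.$$
The mechanism obtains at least the fraction $p+qY/X$ of $OPT$. If $\beta\le\frac15$, then already $p\ge(1-b)(1-\beta)\ge0.76$.

Assume $\beta>\frac15$. From $Y\ge\beta+\tau^2\mu$ and $X\le1-(1-\tau)\nu$ we get $Y/X\ge\beta+\tau^2\mu+(1-\tau)\beta\nu$. Hence
$$p+qY/X\ge p+q\beta+(1-b)\beta\big(\tau^2\mu+(1-\tau)\beta\nu\big).$$
For fixed $\beta$, the right side is affine in $(\mu,\nu)$. The coefficient of $\mu$ is $\tau^2((1-b)\beta-b)+b\beta>0$. So it suffices to consider $\mu=0$ and $\nu\in\{0,\beta\}$.

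For $\nu=0$, the right side is
$$0.986125-0.936125\beta+0.95\beta^2>0.7555.$$
For $\nu=\beta$, it is at least $0.986(1-\beta+\beta^2)+0.1425\beta^3$. The tangent to $\beta^3$ at $0.45$ gives $\beta^3\ge0.6075\beta-0.18225$, so this is at least
$$0.96-0.8995\beta+0.986\beta^2>0.7548.$$
In every case the fraction exceeds $1/1.325$. ∎
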